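# Dirichlet Processes, Normal Priors, Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Dirichlet process with precision $n_0$ induces a prior on any vector of $\ell$ linear moments. We determine how close the best choice of base measure can bring this prior to a nonsingular normal distribution. As $\ell\to\infty$, uniformly in $n_0$, the smallest total variation distance is
$$(1-\ell^{-n_0/2})\,D(\ell/n_0)+o(1),$$
where $D(\kappa)$ is the distance between $N(0,1)$ and $N(0,1+\kappa)$. When $1/\log\ell\ll n_0\ll\ell$, the smallest distance tends to one for every target prior with a log-concave density. We also study the revision formula of Florens and Rolin when it is applied directly to such a prior. For $n_0\ge1$, sample size $n$ and $\ell\gg(n+n_0)^3/(nn_0)$, some event has prior probability near one and revised probability near zero for every sample.

Key words: Dirichlet means, prior elicitation, total variation, high dimension, log-concavity, strong inconsistency.

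AMS classification: primary 62F15; secondary 60G57, 60F05.

## 1 Introduction

We work in the setting of Florens and Rolin (1994), hereafter FR, with a large number of moments:

- the observations $x_1,\dots,x_n$ are drawn independently from an unknown probability $P$;
- $P$ follows a Dirichlet process with precision $n_0$ and base measure $P_0$;
- the parameter of interest is $\theta=\int f\,dP\in\mathbb R^\ell$.

The statistician often has an opinion on $\theta$, such as a normal prior, and would like to choose $P_0$ so as to express it. FR make two observations which suggest that this is easy. For small $n_0$, the prior of $\theta$ is close to the image of $P_0$ under $f$. Moreover, a posterior draw of $\theta$ is a random convex combination of a prior draw and a Bayesian bootstrap draw, and they propose that this relation may be used without specifying the underlying distributions. We measure how far these observations extend as $\ell$ grows, and reach three conclusions.

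i) For a normal target, we find the exact limit of the best total variation error over all base measures. The error tends to zero if and only if $\min(n_0\log\ell,\ \ell/n_0)\to0$. It tends to one if and only if this minimum tends to infinity. Normal base measures are asymptotically optimal.

ii) In the range $1/\log\ell\ll n_0\ll\ell$, every induced prior is asymptotically singular with respect to every prior with a log-concave density. Neither end of this range can be enlarged.

iii) If the revision formula is applied directly to a prior with a log-concave density, with $n_0\ge1$, it disagrees with every Bayesian model once $\ell$ exceeds a universal multiple of $(n+n_0)^3/(nn_0)$. A single event shows the disagreement for all samples. For normal priors, no event gives a discrepancy bounded away from zero when $\ell$ is of smaller order.

The results concern linear moments and, in i) and ii), a single Dirichlet process. They do not cover nonlinear moment equations or mixtures of Dirichlet processes.

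Section 2 states the problem and reviews earlier work. Section 3 treats the prior and Section 4 the posterior. Section 5 gives numerical values. The general lower bounds and all proofs are in the appendix.

## 2 Dirichlet priors on a vector of moments

### 2.1 The induced prior

Let $Q_0$ be the image of $P_0$ under $f$. The vector $\theta$ is well defined if and only if $\int\log(1+|y|)\,Q_0(dy)<\infty$ (Feigin and Tweedie (1989)). This is our only assumption on $Q_0$. By the representation of Sethuraman (1994), a prior draw is
$$\theta_A=\sum_{k\ge1}\alpha_k\eta_k,\qquad \alpha_k=v_k\prod_{h<k}(1-v_h),\tag{2.1}$$
where the $\eta_k\sim Q_0$ and the $v_k\sim\mathrm{Beta}(1,n_0)$ are all independent. We write $M(n_0,Q_0)$ for the law of $\theta_A$. Separating the first term gives (FR, Proposition 4.2)
$$\theta_A=(1-u)\eta+u\theta',\qquad \Pr(u\le t)=t^{n_0}\quad(0\le t\le1),\tag{2.2}$$
where $u$, $\eta\sim Q_0$ and $\theta'\sim M(n_0,Q_0)$ are independent.

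Put $y_i=f(x_i)$. Formula (4.18) of FR represents a posterior draw as
$$\theta_P=(1-\gamma)\theta_A+\gamma\theta_S,\qquad\theta_S=\sum_{i=1}^n\beta_iy_i.\tag{2.3}$$
Here $\gamma\sim\mathrm{Beta}(n,n_0)$, the vector $(\beta_i)$ is uniform on the simplex, and $\gamma$, $(\beta_i)$, $\theta_A$ are independent.

### 2.2 The approximation problem

Let $d_{TV}(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$. For a probability $\mu$ on $\mathbb R^\ell$, define
$$\Delta(\mu,n_0)=\inf_{Q_0}\,d_{TV}\big(\mu,M(n_0,Q_0)\big).\tag{2.4}$$
An invertible affine map applied to $\mu$ leaves $\Delta$ unchanged, because it can also be applied to $Q_0$. A target with a log-concave density may therefore be taken *isotropic*, that is, with mean zero and identity covariance. In particular, every nonsingular normal target is equivalent to $N_\ell=N(0,I_\ell)$.

The closest earlier work concerns the exact equation $M(n_0,Q_0)=\mu$ on the real line. It rests on the identity of Cifarelli and Regazzini (1990), also called the Markov–Krein correspondence. Lijoi and Regazzini (2004) note that some scalar laws are not Dirichlet means. Gaffi, Lijoi and Prünster (2025) construct base measures that give a prescribed scalar mean distribution. The scalar normal law can be obtained with any precision (Kerov (1998); see also Mergny and Potters (2022)).

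Vectors of means with a given base measure are studied by Regazzini, Guglielmi and Di Nunno (2002) and by Letac and Piccioni (2018). Kessler, Hoff and Dunson (2015) impose a chosen marginal prior by leaving the class of Dirichlet processes. We know of no earlier evaluation of (2.4) in growing dimension.

The difficulty is that $Q_0$ is arbitrary. It may depend on $\ell$, have atoms, and have no moments. Comparing the moments of $\theta_A$ and $\mu$ is not enough, since an event of negligible probability can change moments by any amount.

## 3 Prior distribution of $\theta$

### 3.1 Normal priors

Let $\Phi$ be the standard normal distribution function and put
$$D(\kappa)=d_{TV}\big(N(0,1),N(0,1+\kappa)\big)=2\sup_{r>0}\Big\{\Phi(r)-\Phi\Big(\frac r{\sqrt{1+\kappa}}\Big)\Big\}.\tag{3.1}$$
This function increases continuously from $D(0)=0$ to $D(\infty)=1$. Our main result is the following.

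**Proposition 3.1** *As $\ell\to\infty$,*
$$\sup_{n_0>0}\Big|\Delta(N_\ell,n_0)-(1-\ell^{-n_0/2})\,D(\ell/n_0)\Big|\longrightarrow0.\tag{3.2}$$
*The same holds if the infimum in (2.4) is restricted to base measures $N(0,\sigma^2I_\ell)$.* ■

Thus the distance is not monotone in the precision. There are three regimes.

| Regime | Limit of $\Delta(N_\ell,n_0)$ |
|---|---|
| $n_0\log\ell\to\lambda<\infty$ | $1-e^{-\lambda/2}$ |
| $n_0\log\ell\to\infty$ and $n_0/\ell\to0$ | $1$ |
| $\ell/n_0\to\kappa<\infty$ | $D(\kappa)$ |

The two factors in (3.2) have simple interpretations. Under $N_\ell$, the squared norm stays within order $\sqrt\ell$ of $\ell$. For small $n_0$, the prior (2.2) can imitate this only when the weight $u$ left by the first atom is of order $\ell^{-1/2}$ or less. That event has probability about $\ell^{-n_0/2}$.

For $n_0$ of order $\ell$, the products of distinct atoms give $|\theta_A|^2$ a variance of about $2\ell$ or more, which is already the variance under $N_\ell$. The squared weights add about $2\ell^2/n_0$ or more. Theorem A.2 shows that no base measure can cancel this excess or confine it to a rare event. Its form is modelled on the convolution theorem of Hájek (1970): a normal component is always present, and independent noise cannot make it more concentrated.

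The upper bound uses two known facts. A normal base measure gives a scale mixture of normal laws (see Hjort and Ongaro (2005)), and $\sum\alpha_k^2$ is asymptotically normal (Joyce, Krone and Kurtz (2002)). The new part is the matching lower bound for all $Q_0$.

### 3.2 Log-concave priors

The obstruction is not specific to the normal law. It also applies to priors that are uniform on a convex body, and to products of Laplace or logistic laws.

**Proposition 3.2** *There is a universal constant $C$ such that, as $\ell\to\infty$, uniformly over $n_0>0$ and over probabilities $\mu$ with a log-concave density on $\mathbb R^\ell$,*
$$(1-\ell^{-n_0/2})\Big(1-C(n_0/\ell)^{1/3}\Big)_+-o(1)\ \le\ \Delta(\mu,n_0)\ \le\ 1-\ell^{-n_0}+o(1).\tag{3.3}$$
*The upper bound holds with the choice $Q_0=\mu$. If $\mu$ is uniform on a Euclidean ball and $n_0/\ell\to0$, then $\Delta(\mu,n_0)=1-\ell^{-n_0}+o(1)$.* ■

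When $n_0=o(\ell)$, both sides of (3.3) are therefore attained: the left by the normal law and the right by the ball.

FR (Section 4.2) observe that $M(n_0,Q_0)$ approaches $Q_0$ as $n_0\to0$. For log-concave $Q_0$, Proposition 3.2 gives this in total variation whenever $n_0\log\ell\to0$. Among precisions $n_0=o(\ell)$ this condition is also necessary, even if the base measure is changed to compensate.

The restriction to $n_0=o(\ell)$ cannot be removed. If $n_0\ge\ell+1$ and $Q_0$ is uniform on the vertices of a simplex, then $M(n_0,Q_0)$ has a log-concave Dirichlet density. We do not determine the exact distance to the class of all log-concave priors when $n_0$ is a fixed fraction of $\ell$.

Some condition on $\mu$ is also needed. By (2.1), a product of Cauchy laws satisfies $M(n_0,\mu)=\mu$ for all $n_0$ and $\ell$, as Yamato (1984) showed in the scalar case.

## 4 Posterior distribution of $\theta$

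### 4.1 Normal approximation

Sufficient conditions for the asymptotic normality of Dirichlet posteriors are given by Lo (1987), by Ray and van der Vaart (2021) and, for a growing number of cell probabilities, by Boucheron and Gassiat (2009). The posterior process is again a Dirichlet process, with precision $n+n_0\ge1$. Proposition 3.1 therefore gives at once a limit on all results of this kind.

**Proposition 4.1** *There is a sequence $\epsilon_\ell\to0$ with the following property. For every $n\ge1$, $n_0\ge0$, base measure and sample, the posterior law of $\theta$ is at total variation distance at least*
$$D\big(\ell/(n+n_0)\big)-\epsilon_\ell$$
*from every nonsingular normal law on $\mathbb R^\ell$.* ■

The bound holds sample by sample. It thus covers priors chosen after seeing the data, as well as the Bayesian bootstrap ($n_0=0$).

### 4.2 The revision formula used alone

One might try to avoid the problem of Section 3 by drawing $\theta_A$ in (2.3) directly from the desired prior $\mu$. Let $\mu_{\mathbf y}$ be the resulting law of $\theta_P$ for the sample $\mathbf y=(y_1,\dots,y_n)\in(\mathbb R^\ell)^n$, where $n\ge1$. Define $s>0$ by
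$$s^2=\ell\,\mathrm{Var}(\gamma)=\frac{\ell\,n\,n_0}{(n+n_0)^2(n+n_0+1)}.\tag{4.1}$$

**Proposition 4.2**

*i) Let $\mu$ have a log-concave density and let $n_0\ge1$. There is a Borel set $B$ such that*
$$\mu(B)\ge1-Cs^{-2/3}\qquad\text{and}\qquad\sup_{\mathbf y}\mu_{\mathbf y}(B)\le Cs^{-2/3},$$
*where $C$ is a universal constant.*

*ii) Let $\mu$ be a nonsingular normal law and let $n_0>0$. Every Borel set $B$ satisfies*
$$\mu(B)\le\sup_{\mathbf y}\mu_{\mathbf y}(B)+4s.$$
■

In any Bayesian model, the prior probability of an event is an average of its posterior probabilities. When $s$ is large, part i) therefore excludes every model, Dirichlet or not, with prior $\mu$ and posteriors $\mu_{\mathbf y}$. Before seeing the data, the statistician is almost sure of $B$ and knows that the revision will almost rule it out. This is strong inconsistency in the sense of Stone (1976). Part ii) shows that, for normal priors, this discrepancy vanishes as $s\to0$.

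Formula (2.3) remains exact when $\theta_A$ comes from a Dirichlet process. Proposition 4.2 limits only its use with a freely chosen prior.

## 5 Numerical illustration

The supremum in (3.1) is attained at $r^2=(1+\kappa)\log(1+\kappa)/\kappa$. Table 1 evaluates the expression in (3.2). The entries are values of the asymptotic formula, not finite-dimensional bounds.

**Table 1.** Values of $(1-\ell^{-n_0/2})D(\ell/n_0)$ for $\ell=1000$

| $n_0$ | 0.01 | 0.1 | 1 | 10 | 100 | 1000 | 10000 |
|---|---|---|---|---|---|---|---|
| Value | 0.03 | 0.28 | 0.90 | 0.80 | 0.52 | 0.17 | 0.02 |

The largest values occur at precisions worth a few observations, which are common choices in practice.

## APPENDIX: Lower bounds and proofs

Throughout the appendix, $c=n_0$ and $\theta=\theta_A$. We write $\|\cdot\|$ for the operator norm.

### 1. Results used

**(R1)** Klartag and Lehec (2025, Theorem 1.1). An isotropic log-concave vector $X$ in $\mathbb R^m$ satisfies $\mathrm{Var}|X|^2\le C_0m$, with $C_0$ universal. Orthogonal projections of $X$ are again isotropic and log-concave on their range. For normal vectors the inequality is elementary, so our statements on normal laws do not depend on this theorem.

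**(R2)** Carbery and Wright (2001). If $R$ is a nonzero polynomial of degree at most two in finitely many independent uniform variables, then $\Pr(|R|\le t)\le C\,t^{1/2}(ER^2)^{-1/4}$, with $C$ universal.

**(R3)** Heyde and Brown (1970). Let $Z_1,\dots,Z_N$ be martingale differences with $\sum EZ_i^2=1$, and let $V$ be the sum of their conditional variances. The Kolmogorov distance from the law of $\sum Z_i$ to $N(0,1)$ is at most $C(\sum EZ_i^4+\mathrm{Var}\,V)^{1/5}$, with $C$ universal.

**(R4)** Lovász and Vempala (2007, Lemma 5.5). A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.

We add two elementary facts. The Hellinger affinity $a$ of $N(0,tI_\ell)$ and $N_\ell$ satisfies $a^2=\{1-(t-1)^2/(t+1)^2\}^{\ell/2}$. Since $d_{TV}\le\sqrt{1-a^2}$,
$$d_{TV}\big(N(0,tI_\ell),N_\ell\big)\le\sqrt\ell\,|t-1|.\tag{A.1}$$
Also, for fixed $a>0$ and any $\delta_\ell\to0$,
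$$\sup_{c>0}\big|\ell^{-c(a+\delta_\ell)}-\ell^{-ca}\big|\to0.\tag{A.2}$$

### 2. Bounded precision

**Theorem A.1.** *Let $\mu$ be isotropic. Let $w>0$ and $0<\varepsilon<1$, and suppose that $W=9w/\varepsilon^2\le\ell/100$. Then, for every $c>0$ and every $Q_0$,*
$$1-d_{TV}\big(\mu,M(c,Q_0)\big)\le\mu\big(\big||x|^2-\ell\big|>w\big)+\Big(\frac{10W}\ell\Big)^c+2\{1-(1-\varepsilon)^c\}+\frac2{\sqrt W}.\tag{A.3}$$
■

**Proof:** Write $M=M(c,Q_0)$. Using an extra uniform variable, accept $\theta$ with probability $\frac{d(\mu\wedge M)}{dM}(\theta)$, and let $\mathcal E$ be the event of acceptance. Then $\Pr(\mathcal E)$ is the left side of (A.3), and
$$\Pr(\mathcal E,\ \theta\in B)\le\mu(B)\quad\text{for all Borel }B.\tag{A.4}$$

In (2.2), put $\delta=\theta'-\eta$ and $g(t)=|\eta+t\delta|^2-\ell$, so that $g(u)=|\theta|^2-\ell$. Since $g$ is convex, the set $I=\{t\in[0,1]:|g(t)|\le w\}$ consists of at most two closed intervals. It is independent of $u$. We discard three events.

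- By (A.4), the event $\mathcal E\cap\{u\notin I\}$ has probability at most the first term of (A.3).
- The event $\{u<10W/\ell\}$ has probability equal to the second term.
- If $u\in I$ but $[(1-\varepsilon)u,u]\not\subset I$, then $u\in[a,b]$, where $a$ is the left end of a component of $I$ and $b=\min\{1,a/(1-\varepsilon)\}$. Since $b^c-a^c\le1-(1-\varepsilon)^c$, this event has probability at most the third term.

On what remains of $\mathcal E$, we have $u\ge10W/\ell$ and $|g|\le w$ on $[(1-\varepsilon)u,u]$. The second difference of $g$ with step $\varepsilon u/2$ gives $u^2|\delta|^2\le8w/\varepsilon^2$. The difference between the two endpoints then gives $u|\eta\cdot\delta|\le w/\varepsilon+u^2|\delta|^2\le W$. Hence
$$|\theta-\eta|\le\sqrt W\le\frac{\sqrt\ell}{10},\qquad|\eta\cdot\delta|\le\frac\ell{10},\qquad|\delta|\le\frac\ell{10\sqrt W}.$$
Since $||\theta|^2-\ell|\le w\le\ell/900$, we get $0.8\sqrt\ell\le|\eta|\le1.2\sqrt\ell$. It follows that
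$$\eta\cdot\theta'=|\eta|^2+\eta\cdot\delta>\frac\ell2,\qquad|\theta'|\le|\eta|+|\delta|\le\frac{0.22\,\ell}{\sqrt W}.$$
Let $e'=\theta'/|\theta'|$, defined as a fixed unit vector when $\theta'=0$. We have shown that the remaining event is contained in
$$\mathcal E\cap\{|\theta-\eta|\le\sqrt W\}\cap\{\eta\cdot e'>2\sqrt W\}.\tag{A.5}$$

Put $p(y)=\Pr(y\cdot e'>2\sqrt W)$. Since $\eta$ and $e'$ are independent, the part of (A.5) where $p(\eta)\le W^{-1/2}$ has probability at most $W^{-1/2}$. The other part is contained in
$$F=\mathcal E\cap\{|\theta-\eta|\le\sqrt W,\ p(\eta)>W^{-1/2}\}.$$
Let $e''$ be a copy of $e'$ independent of all the preceding variables. By (A.4), isotropy and Chebyshev's inequality,
$$W^{-1/2}\Pr(F)\le\Pr(F,\ \eta\cdot e''>2\sqrt W)\le\Pr(\mathcal E,\ \theta\cdot e''>\sqrt W)\le W^{-1}.$$
So (A.5) has probability at most $2/\sqrt W$. ■

**Corollary A.1.1.** *Let $\ell\to\infty$ with $c$ bounded. Uniformly over $\mu$ with a log-concave density,*
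$$\Delta(\mu,c)\ge1-\ell^{-c/2}-o(1).$$
*For the uniform law on a ball, $\Delta(\mu,c)\ge1-\ell^{-c}-o(1)$.* ■

**Proof:** Take $\mu$ isotropic, $\varepsilon=1/\log\ell$ and $w=\sqrt\ell\log\ell$, and apply (R1) and (A.2). For the isotropic ball, $|X|^2$ has the law of $(\ell+2)U^{2/\ell}$ with $U$ uniform on $(0,1)$. Its variance is $4\ell/(\ell+4)$, so we may take $w=\log\ell$ instead. ■

### 3. Large precision

**Theorem A.2.** *Consider a sequence along which $\ell\to\infty$, $c\to\infty$ and $\ell/c\to\kappa\in(0,\infty]$, with arbitrary base measures $Q_0$. Along a subsequence there are nonrandom orthogonal projections $\Pi$, of rank $m$ with $m/\ell\to1$, such that for every $r>0$*
$$\limsup\Pr\Big(\big||\Pi\theta|^2-m\big|\le r\sqrt{2m}\Big)\le2\Phi\Big(\frac r{\sqrt{1+\kappa}}\Big)-1.\tag{A.6}$$
*The right side is zero when $\kappa=\infty$.* ■

We use the Gamma process. For a finite measure $\Lambda$ on $\mathbb R^\ell$, call a Poisson process $(J_k,z_k)$ with intensity $J^{-1}e^{-J}dJ\,\Lambda(dz)$ the *Gamma points* of $\Lambda$. For bounded functions $h_1,\dots,h_j$, the joint cumulant of the sums $\sum_kJ_kh_i(z_k)$ is
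$$(j-1)!\int h_1\cdots h_j\,d\Lambda.\tag{A.7}$$

We first prove a central limit theorem, by the usual martingale method for quadratic statistics (see Hall (1984)).

**Lemma A.2.1.** *Let $\Lambda$ have total mass $O(\ell)$ and satisfy $\int z\,d\Lambda=0$. Suppose it is carried by $\{|z|^4\le L\}$, where $L=o(\ell)$. Put $\Sigma=\int zz^{\mathsf T}d\Lambda$ and $q=\int|z|^4d\Lambda$, and assume $\|\Sigma\|\le\ell^{1/8}$. For the Gamma points of $\Lambda$ and a bounded sequence $\beta$, let*
$$X=\sum J_kz_k,\qquad G_0=\sum J_k,\qquad H=|X|^2-\beta G_0.$$
*Then $\mathrm{Var}|X|^2=2\,\mathrm{tr}\,\Sigma^2+6q$, and*
$$\sigma^2:=\mathrm{Var}\,H=2\,\mathrm{tr}\,\Sigma^2+2q+\int(2|z|^2-\beta)^2d\Lambda.\tag{A.8}$$
*If $\liminf\sigma^2/\ell>0$, then $(H-EH)/\sigma$ converges in law to $N(0,1)$.* ■

**Proof:** By (A.7), for any symmetric matrix $B$,
$$\mathrm{Var}(X^{\mathsf T}BX)=2\,\mathrm{tr}\big((B\Sigma)^2\big)+6\int(z^{\mathsf T}Bz)^2d\Lambda.\tag{A.9}$$
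Also $\mathrm{Cov}(|X|^2,G_0)=2\int|z|^2d\Lambda$ and $\mathrm{Var}\,G_0=\int d\Lambda$. Both variance formulas follow.

Write $(X,G_0)$ as a sum of $N$ independent pairs $(X_i,g_i)$, each built from $\Lambda/N$. Put
$$T_i=\sum_{j<i}X_j,\qquad U_i=|X_i|^2-\beta g_i-E(|X_i|^2-\beta g_i).$$
Then $H-EH=\sum Z_i$, where the $Z_i=U_i+2X_i\cdot T_i$ are martingale differences. The two terms of $Z_i$ are uncorrelated, so $N\,EU_1^2\le\sigma^2$.

*Conditional variances.* With $v=N\,E(U_1X_1)$, their sum is
$$V=N\,EU_1^2+\frac4N\sum_i\big(v\cdot T_i+T_i^{\mathsf T}\Sigma T_i\big).$$
Cauchy–Schwarz gives $|v|^2\le\|\Sigma\|\sigma^2$, so $\mathrm{Var}(v\cdot T_i)\le\|\Sigma\|^2\sigma^2$. Formula (A.9), applied to $(i-1)\Lambda/N$, gives
$$\mathrm{Var}(T_i^{\mathsf T}\Sigma T_i)\le\|\Sigma\|^2(2\,\mathrm{tr}\,\Sigma^2+6q)\le3\|\Sigma\|^2\sigma^2.$$
By Minkowski's inequality, $\mathrm{Var}\,V=O(\ell^{1/4}\sigma^2)=o(\sigma^4)$, uniformly in $N$.

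*Fourth moments.* Fix $\ell$ and let $N\to\infty$. Every central moment of $(X_1,g_1)$ of order at least two, multiplied by $N$, converges to the corresponding cumulant (A.7). Therefore
$$N\,EU_1^4\to\iint(J^2|z|^2-\beta J)^4J^{-1}e^{-J}dJ\,d\Lambda\le C\Big(Lq+\beta^4\int d\Lambda\Big),$$
with $C$ universal. For fixed vectors $x$ and $z$, (A.7) also gives
$$E(X_1\cdot x)^4=\frac6N\int(z'\cdot x)^4\Lambda(dz')+\frac3{N^2}(x^{\mathsf T}\Sigma x)^2,$$
$$E(z\cdot T_i)^4\le3(z^{\mathsf T}\Sigma z)^2+6\int(z\cdot z')^4\Lambda(dz').$$
Since $(z\cdot z')^2\le L$ on the support of $\Lambda\otimes\Lambda$,
$$\limsup_{N\to\infty}\sum_iE(X_i\cdot T_i)^4\le18\|\Sigma\|^2q+36L\,\mathrm{tr}\,\Sigma^2.$$
Both $q$ and $\mathrm{tr}\,\Sigma^2$ are at most $\sigma^2$. Choosing $N$ large enough for each $\ell$, we obtain $\sum EZ_i^4=o(\sigma^4)$. Now apply (R3). ■

**Proof of Theorem A.2:** Let $\Lambda$ be $c$ times the law of $\eta/c$, where $\eta\sim Q_0$, and let $(J_k,y_k)$ be its Gamma points. Put $S=\sum J_ky_k$ and $G=\sum J_k$. By the Gamma representation of Ferguson (1973), we may take $\theta=cS/G$. Here $G$ is Gamma distributed with shape $c$, so $G/c\to1$ in probability.

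For a projection $\Pi$ of rank $m$, put
$$R=|\Pi S|^2-mG^2/c^2=(G/c)^2\big(|\Pi\theta|^2-m\big).$$
The right side of (A.6) is continuous in $r$. It therefore suffices to prove the bound for $\Pr(|R|\le r\sqrt{2m})$, for all $r$. Note that $c=O(\ell)$. Set
$$b=\frac\ell{c^2},\qquad A=\frac1\ell\int\min\big\{(|y|^2-b)_+^2,\ \ell\big\}\,\Lambda(dy).$$
Along a subsequence, either $A\to\infty$ or $A\le K$ for a constant $K$.

*Step 1: the case $A\to\infty$.* Take $\Pi=I_\ell$, so that $R=|S|^2-bG^2$. We have $J^{-1}e^{-J}\ge e^{-1}$ on $(0,1)$. The Gamma points are thus the union of two independent Poisson processes, the first of which has the finite intensity $e^{-1}1_{(0,1)}(J)\,dJ\,\Lambda(dy)$.

Condition on the second process and on the locations $y_k$ of the first. The remaining $J_k$ are independent and uniform on $(0,1)$. The variable $R$ is a quadratic polynomial in them, in which $J_k^2$ has coefficient $|y_k|^2-b$.

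The variables $J_k^2-J_k+1/6$ are mutually orthogonal and have squared norm $1/180$. Each is orthogonal to every monomial of degree at most two other than its own $J_k^2$. By Bessel's inequality, the conditional expectation of $R^2$ is at least $\ell Y/180$, where
$$Y=\frac1\ell\sum_k\min\big\{(|y_k|^2-b)_+^2,\ \ell\big\}$$
and the sum runs over the first process. This Poisson sum has mean $A/e$ and variance at most $A/e$, so $Y\to\infty$ in probability. Applying (R2) conditionally gives $\Pr(|R|\le r\sqrt{2\ell})\to0$.

*Step 2: choice of $\Pi$ when $A\le K$.* Let $\tau=\sqrt\ell\,c^{-1/10}$. Call $y$ *small* if $|y|^2\le b+\tau$, and *large* otherwise. This splits $\Lambda$ as $\Lambda_0+\Lambda_1$, and splits $(S,G)$ into independent parts $(S_0,G_0)$ and $(S_1,G_1)$.

Since $\tau^2\le\ell$ eventually, the bound $A\le K$ gives
$$a:=\int d\Lambda_1\le Kc^{1/5},\qquad\int(|y|^2-b)_+^2\,d\Lambda_0\le K\ell.$$
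As $\Lambda_0$ has mass at most $c$, it follows that
$$\int|y|^2d\Lambda_0\le\frac\ell c+\sqrt{Kc\ell}=O(\ell),\qquad\int|y|^4d\Lambda_0\le2cb^2+2K\ell.\tag{A.10}$$

The covariance matrix of $S_0$ is $\int yy^{\mathsf T}d\Lambda_0$. By (A.10), it has $O(\ell^{7/8})$ eigenvalues greater than $\ell^{1/8}$. Let $\Pi$ project onto the orthogonal complement of the span of their eigenvectors and of $ES_0$. Then $m/\ell\to1$. The vector $X=\Pi S_0$ is centred, and its covariance matrix $\Sigma$ satisfies $\|\Sigma\|\le\ell^{1/8}$. Put $t=\mathrm{tr}\,\Sigma$.

*Step 3: the large points.* Let $\rho=\sqrt\ell\,c^{-1/8}$. We show that
$$\Pr\big(|R|\le r\sqrt{2m},\ |\Pi S_1|>\rho\big)\to0.\tag{A.11}$$
We may assume $a>0$. Then $S_1=G_1Y_1$, where $G_1$ is Gamma distributed with shape $a$ and is independent of $Y_1$ (FR, Lemma A.1.2).

If $|\Pi Y_1|^2<2m/c^2$, the inequality $|\Pi S_1|>\rho$ forces $G_1>c^{7/8}/\sqrt2$. By Markov's inequality, this has probability $O(c^{1/5-7/8})$.

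If $|\Pi Y_1|^2\ge2m/c^2$, condition on $(S_0,G_0,Y_1)$. Then $R$ is a quadratic polynomial in $\zeta=|\Pi S_1|=G_1|\Pi Y_1|$, with leading coefficient at least $1/2$. The condition $|R|\le r\sqrt{2m}$ confines $\zeta$ to at most two intervals of length $O(\ell^{1/4})$. If also $\zeta>\rho$, then $\log G_1$ lies in a set of measure $O(\ell^{1/4}/\rho)$.

By Stirling's inequality, the density of $\log G_1$ is at most $a^ae^{-a}/\Gamma(a)\le\sqrt a$. The conditional probability is therefore, uniformly,
$$O\big(c^{1/10}\,\ell^{-1/4}\,c^{1/8}\big)=O(\ell^{-1/40}).$$
This proves (A.11). From now on we work on the event $F=\{|\Pi S_1|\le\rho\}$, and we note that $\rho^2=o(\ell)$.

*Step 4: the case $\kappa=\infty$.* By (A.10), $E|X|^2=t=o(\ell)$. Hence $R/\ell=-1+o_P(1)$ on $F$. Together with (A.11), this proves (A.6).

*Step 5: the case $\kappa<\infty$.* Now $c$ is of order $\ell$ and $b\to0$. The image of $\Lambda_0$ under $\Pi$ satisfies the assumptions of Lemma A.2.1, with $L=(b+\tau)^2$ and $\beta=2m/c$.

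By (A.10), $q=O(\ell)$ and $\mathrm{tr}\,\Sigma^2\le\ell^{1/8}t=O(\ell^{9/8})$. Thus $|X|^2=t+o_P(\ell)$. Pass to a subsequence along which $t/\ell$ converges. On $F$ we have $R/\ell=t/\ell-1+o_P(1)$, so we are done unless $t/\ell\to1$.

Suppose then that $t/\ell\to1$. Cauchy–Schwarz gives $\mathrm{tr}\,\Sigma^2\ge t^2/m$ and $q\ge t^2/c$. By (A.8),
$$\sigma^2\ge\frac{2t^2}m+\frac{2t^2}c=2m\,(1+\kappa+o(1)).\tag{A.12}$$
In particular, $H=|X|^2-\beta G_0$ is asymptotically normal.

On $F$, the product $X\cdot\Pi S_1$ has conditional mean zero and conditional variance at most $\ell^{1/8}\rho^2=O(\ell^{7/8})$. Moreover,
$$mG^2/c^2=\beta G-m+m(G/c-1)^2,$$
and the last term is $O_P(1)$. Hence, on $F$,
$$R=H+H_1+o_P(\sqrt\ell),\qquad H_1=|\Pi S_1|^2-\beta G_1+m.$$
The variable $H_1$ is independent of $H$. The normal approximation of $H$ is uniform over intervals, and among intervals of a given length a normal law gives most mass to the one centred at its mean. Conditioning on $H_1$ and using (A.12), we obtain for every $r'>r$
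$$\limsup\Pr\big(F,\ |R|\le r\sqrt{2m}\big)\le2\Phi\big(r'/\sqrt{1+\kappa}\big)-1.$$
Let $r'$ decrease to $r$ and add (A.11). ■

### 4. Proofs of Propositions 3.1 and 3.2

To prove the uniform statements, it is enough to show that every sequence $(\ell,c,\mu,Q_0)$ with $\ell\to\infty$ has a subsequence along which the required inequality holds in the limit. We may thus assume either that $c$ is bounded, or that $c\to\infty$ and $\ell/c\to\kappa\in[0,\infty]$. In the first case, the expression in (3.2) is $1-\ell^{-c/2}+o(1)$. In the second it tends to $D(\kappa)$. We take $\mu$ isotropic.

*Lower bounds.* For bounded $c$, use Corollary A.1.1. For $\kappa=0$ there is nothing to prove. Otherwise take $\Pi$ from Theorem A.2 and let
$$B_r=\big\{x:\big||\Pi x|^2-m\big|\le r\sqrt{2m}\big\}.$$
The central limit theorem gives $N_\ell(B_r)\to2\Phi(r)-1$. By (A.6) and (3.1),
$$\liminf d_{TV}\big(N_\ell,M(c,Q_0)\big)\ge D(\kappa).$$

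For log-concave $\mu$, (R1) gives $\mu(B_r)\ge1-C_0/(2r^2)$. Since $2\Phi(x)-1\le x$ for $x\ge0$,
$$\liminf d_{TV}\big(\mu,M(c,Q_0)\big)\ge1-\frac{C_0}{2r^2}-\frac r{\sqrt\kappa}.$$
Take $r=\kappa^{1/6}$, or let $r\to\infty$ if $\kappa=\infty$. This proves the left side of (3.3), with $C=1+C_0/2$. The lower bound for the ball when $c/\ell\to0$ follows from Corollary A.1.1 and the case $\kappa=\infty$.

*Upper bound for the normal law, $c$ bounded.* Take $Q_0=N_\ell$. Given the weights, $\theta$ has law $N(0,TI_\ell)$ with $T=\sum\alpha_k^2\in[1-2u,1]$. Let $h=1/(\sqrt\ell\log\ell)$. By (A.1) and (A.2),
$$d_{TV}\big(N_\ell,M(c,Q_0)\big)\le\Pr(u>h)+2h\sqrt\ell=1-\ell^{-c/2}+o(1).$$

*Upper bound for the normal law, $c\to\infty$.* Only $\kappa<\infty$ needs proof. Take $Q_0=N(0,cI_\ell)$. Then $\theta$ has the law of $\sqrt T\,Z$, where $Z\sim N_\ell$ is independent of $T=c\sum J_k^2/G^2$.

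The pair $(\sum J_k^2,G)$ is the value at time $c$ of a fixed Lévy process. Its mean is $(c,c)$, its variances are $6c$ and $c$, and its covariance is $2c$. The central limit theorem and the delta method give $\sqrt c\log T\to N(0,2)$ in law. Hence $\sqrt{\ell/2}\,\log T\to N(0,\kappa)$.

Both $\theta$ and $Z$ are rotation invariant. The distance between their laws is therefore the distance between the laws of
$$\chi+\sqrt{\ell/2}\,\log T\qquad\text{and}\qquad\chi=\sqrt{\ell/2}\,\log(|Z|^2/\ell).$$
By Stirling's formula and Scheffé's lemma, $\chi\to N(0,1)$ in total variation. Replacing $\chi$ by a standard normal variable and applying Scheffé's lemma again, we see that the first variable tends to $N(0,1+\kappa)$ in total variation. The distance thus tends to $D(\kappa)$.

*Upper bound for log-concave laws.* Take $Q_0=\mu$, with density $e^{-\varphi}$ and $\varphi$ convex and lower semicontinuous. The function $\varphi$ is bounded below and $\mu$-integrable. Jensen's inequality in (2.1) gives $E\varphi(\theta')\le E\varphi(\eta)$.

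For fixed $u$ and $y$, the Kullback–Leibler divergence of the law of $(1-u)\eta+uy$ from $\mu$ equals
$$E\varphi\big((1-u)\eta+uy\big)-E\varphi(\eta)-\ell\log(1-u),$$
which is at most $u\{\varphi(y)-E\varphi(\eta)\}-\ell\log(1-u)$. Average over $y=\theta'$ and use the convexity of the divergence. For $u\le1/2$, the conditional law of $\theta$ given $u$ then has divergence at most $2\ell u$ from $\mu$. By Pinsker's inequality, it is within $\sqrt{\ell u}$ of $\mu$ in total variation. With $h=1/(\ell\log\ell)$, (A.2) gives, uniformly in $c$ and $\mu$,
$$d_{TV}\big(\mu,M(c,\mu)\big)\le1-h^c+\sqrt{\ell h}=1-\ell^{-c}+o(1).$$
■

### 5. Proof of Proposition 4.2

Formula (2.3) commutes with affine maps, so we take $\mu$ isotropic.

*Part i).* The statement is trivial for $s<1$ if $C\ge1$, so assume $s\ge1$. Put
$$K=s^{1/3},\qquad w=K\sqrt\ell,\qquad B=\big\{x:\big||x|^2-\ell\big|\le w\big\}.$$
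Since $s\le\sqrt\ell$, we have $w\le\ell$. By (R1), $\mu(B)\ge1-C_0/K^2$.

Condition on $\theta_S=y$ and write $X=\theta_A\sim\mu$. Outside an event of probability at most $(C_0+1)/K^2$, we have $X\in B$ and $|X\cdot y|\le K|y|$. Fix such an $X$, and put $z(t)=(1-t)X+ty$ and $g(t)=|z(t)|^2$.

Suppose that $t\in(0,1)$ and $z(t)\in B$. Then $t|y|\le|z(t)|+|X|\le3\sqrt\ell$, so $t|X\cdot y|\le3w$. Hence
$$\tfrac12\,t\,g'(t)=|z(t)|^2-(1-t)|X|^2-t\,X\cdot y\ \ge\ t\ell-5w.$$
So either $t<10w/\ell$ or $g'(t)\ge\ell$. Since $g$ is convex, $\{g'\ge\ell\}$ is an interval, and the part of it where $|g-\ell|\le w$ has length at most $2w/\ell$.

The set $\{t\in(0,1):z(t)\in B\}$ therefore has measure at most $12K/\sqrt\ell$. As $n\ge1$ and $n_0\ge1$, the density of $\gamma$ is log-concave, and by (R4) it is at most $\sqrt\ell/s$. Integrating over $X$ and $\theta_S$ gives, for every sample,
$$\mu_{\mathbf y}(B)\le\frac{C_0+1}{K^2}+\frac{12K}s=(C_0+13)\,s^{-2/3}.$$

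*Part ii).* Let $\bar\gamma=E\gamma$ and $a=(2-\bar\gamma)/\bar\gamma$. Draw $Y\sim N(0,aI_\ell)$ and use the sample $\mathbf y=(Y,\dots,Y)$. Given $\gamma$, and averaged over $Y$, the vector $\theta_P$ has law $N(0,TI_\ell)$ with
$$T=(1-\gamma)^2+a\gamma^2=1+2(\gamma-\bar\gamma)+\frac2{\bar\gamma}(\gamma-\bar\gamma)^2.$$
Since $n\ge1$, we have $\mathrm{Var}\,\gamma\le\bar\gamma^2$, and so $E|T-1|\le4\sqrt{\mathrm{Var}\,\gamma}$. By (A.1), this average of the laws $\mu_{\mathbf y}$ is within $4s$ of $N_\ell$ in total variation. The claim follows. ■

## References

Boucheron, S. and E. Gassiat (2009): "A Bernstein–von Mises Theorem for Discrete Probability Distributions", *Electronic Journal of Statistics*, 3, 114–148.

Carbery, A. and J. Wright (2001): "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$", *Mathematical Research Letters*, 8, 233–248.

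Cifarelli, D.M. and E. Regazzini (1990): "Distribution Functions of Means of a Dirichlet Process", *Annals of Statistics*, 18, 429–442.

Feigin, P.D. and R.L. Tweedie (1989): "Linear Functionals and Markov Chains Associated with Dirichlet Processes", *Mathematical Proceedings of the Cambridge Philosophical Society*, 105, 579–585.

Ferguson, T.S. (1973): "A Bayesian Analysis of Some Nonparametric Problems", *Annals of Statistics*, 1, 209–230.

Florens, J.P. and J.M. Rolin (1994): "Bayes, Bootstrap, Moments", discussion paper, Toulouse and Louvain-la-Neuve.

Gaffi, F., Lijoi, A. and I. Prünster (2025): "Random Probability Measures with Fixed Mean Distributions", *Annals of Applied Probability*, 35.

Hájek, J. (1970): "A Characterization of Limiting Distributions of Regular Estimates", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14, 323–330.

Hall, P. (1984): "Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators", *Journal of Multivariate Analysis*, 14, 1–16.

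Heyde, C.C. and B.M. Brown (1970): "On the Departure from Normality of a Certain Class of Martingales", *Annals of Mathematical Statistics*, 41, 2161–2165.

Hjort, N.L. and A. Ongaro (2005): "Exact Inference for Random Dirichlet Means", *Statistical Inference for Stochastic Processes*, 8, 227–254.

Joyce, P., Krone, S.M. and T.G. Kurtz (2002): "Gaussian Limits Associated with the Poisson–Dirichlet Distribution and the Ewens Sampling Formula", *Annals of Applied Probability*, 12, 101–124.

Kerov, S. (1998): "Interlacing Measures", *American Mathematical Society Translations*, Series 2, 181, 35–83.

Kessler, D.C., Hoff, P.D. and D.B. Dunson (2015): "Marginally Specified Priors for Non-parametric Bayesian Estimation", *Journal of the Royal Statistical Society B*, 77, 35–58.

Klartag, B. and J. Lehec (2025): "Thin-Shell Bounds via Parallel Coupling", arXiv:2507.15495.

Letac, G. and M. Piccioni (2018): "Dirichlet Curves, Convex Order and Cauchy Distribution", *Bernoulli*, 24, 1–29.

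Lijoi, A. and E. Regazzini (2004): "Means of a Dirichlet Process and Multiple Hypergeometric Functions", *Annals of Probability*, 32, 1469–1495.

Lo, A.Y. (1987): "A Large Sample Study of the Bayesian Bootstrap", *Annals of Statistics*, 15, 360–375.

Lovász, L. and S. Vempala (2007): "The Geometry of Logconcave Functions and Sampling Algorithms", *Random Structures and Algorithms*, 30, 307–358.

Mergny, P. and M. Potters (2022): "Rank One HCIZ at High Temperature: Interpolating between Classical and Free Convolutions", *SciPost Physics*, 12; arXiv:2101.01810.

Ray, K. and A. van der Vaart (2021): "On the Bernstein–von Mises Theorem for the Dirichlet Process", *Electronic Journal of Statistics*, 15, 2224–2246.

Regazzini, E., Guglielmi, A. and G. Di Nunno (2002): "Theory and Numerical Analysis for Exact Distributions of Functionals of a Dirichlet Process", *Annals of Statistics*, 30, 1376–1411.

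Sethuraman, J. (1994): "A Constructive Definition of Dirichlet Priors", *Statistica Sinica*, 4, 639–650.

Stone, M. (1976): "Strong Inconsistency from Uniform Priors", *Journal of the American Statistical Association*, 71, 114–116.

Yamato, H. (1984): "Characteristic Functions of Means of Distributions Chosen from a Dirichlet Process", *Annals of Probability*, 12, 262–267.
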